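# Sharp Asymptotics for Replicable Uniformity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniformity tester is $\rho$-replicable if, on every distribution over $[n]$, two runs with shared randomness and independent samples agree with probability at least $1-\rho$. Liu and Ye gave such a tester using $\tilde O(\sqrt n\,\varepsilon^{-2}\rho^{-1}+\varepsilon^{-2}\rho^{-2})$ samples. Later work showed that this rate is optimal up to logarithmic factors.

We determine the sample complexity up to a factor $1+o(1)$, as $n\to\infty$ and $\varepsilon,\rho\to0$ at arbitrary relative rates. First, we give a linear-time tester that uses
$$(1+o(1))\left(\frac{\sqrt n}{\sqrt{2\pi}\,\varepsilon^2\rho}+\frac{1}{\pi\varepsilon^2\rho^2}\right)$$
samples. We prove that no tester does better when either term dominates.

In the remaining window $\rho=\Theta(n^{-1/2})$, the sum of the two terms is not in general the right answer. We show that the optimal constant there is the value of a convex transport problem. An optimal tester arises from its dual.

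## 1 Introduction

In uniformity testing, one sees samples from an unknown distribution $\mathbf p$ on $[n]$ and must tell the uniform distribution $U_n$ apart from every distribution at total variation distance at least $\varepsilon$ from it. This takes $\Theta(\sqrt n/\varepsilon^2)$ samples [10, 4]. On the remaining inputs a tester is unconstrained, so two laboratories studying the same source may well reach opposite verdicts. The following notion of Impagliazzo, Lei, Pitassi and Sorrell excludes this behavior.

**Definition 1.1 (Replicability [7]).** An algorithm $\mathcal A$ is $\rho$-replicable if $\Pr[\mathcal A(T;r)\ne\mathcal A(T';r)]\le\rho$ for every $\mathbf p$. Here $T,T'$ are independent sample sets from $\mathbf p$, and $r$ is a shared random seed.

**Definition 1.2 (Replicable Uniformity Testing [9]).** Let $m^*=m^*(n,\varepsilon,\rho)$ be the least worst-case sample size of a $\rho$-replicable algorithm that accepts $U_n$ and rejects every $\varepsilon$-far distribution, each with probability at least $1-\rho$.

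Liu and Ye [9] proved that
$$m^*=O\left(\frac{\sqrt{n\log(n/\rho)}\,\log(1/\rho)}{\varepsilon^2\rho}+\frac{\log(1/\rho)}{\varepsilon^2\rho^2}\right).$$
They also proved a lower bound for label-invariant testers that matches up to logarithms. Diakonikolas, Gao, Kane, Liu and Ye [3] and Aamand, Aliakbarpour, Chen, Narayanan and Silwal [1] extended it to all testers. The latter also removed the logarithms from the lower bound when $n\ge\varepsilon^{-6}\rho^{-2}$, and improved the upper bound in part of the parameter range. All of these bounds leave unspecified multiplicative factors. We identify $m^*$ asymptotically, including its leading constant.

### 1.1 Relationship with High-Probability Testing

Without replicability, testing with failure probability $\delta$ takes $\Theta((\sqrt{n\log(1/\delta)}+\log(1/\delta))/\varepsilon^2)$ samples [4]. As noted in [3], this is the replicable rate with $\log(1/\delta)$ in place of $\rho^{-2}$. Leading constants for non-replicable testing were studied by Huang and Meyn [6], Gupta and Price [5], and Kipnis [8]. In particular, [5] treats the two regimes in which one term dominates and leaves the intermediate regime open.

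Those results concern error probabilities under the two hypotheses. The cost of replicability is instead governed by a tester's fluctuations on the distributions *between* the hypotheses. Our answer is accordingly expressed through paths joining them.

### 1.2 Our Results

Throughout, $o(1)$ refers to an arbitrary sequence of parameters with $n\to\infty$, $\varepsilon\to0$ and $\rho\to0$. Put
$$\widehat m=\frac{\sqrt n}{\sqrt{2\pi}\,\varepsilon^2\rho}+\frac1{\pi\varepsilon^2\rho^2}.$$

**Theorem 1.3 (Explicit Upper Bound).** Replicable uniformity testing can be solved with $(1+o(1))\widehat m$ samples and $O(\widehat m)$ real-arithmetic and dictionary operations.

The exact answer involves one universal function. Let $Z\sim N(0,1)$. For $h:\mathbb R\to\mathbb R$, write
$$\bar h(\theta)=\mathbb E\,h(\theta+Z),\qquad v_h(\theta)=\operatorname{Var}h(\theta+Z).$$

**Definition 1.4 (Paths and Energy).** For a probability measure $G$ and a signed measure $\Delta$ of total mass zero, both of bounded support, let
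$$\|\Delta\|_G^2=\sup_h\Big\{2\int\bar h\,d\Delta-\int v_h\,dG\Big\}.$$
The supremum is over bounded smooth $h$ with bounded derivatives.

A *path* is a family $(G_t)_{t\in[0,1]}$ of probability measures on a common bounded interval, with $G_0=\delta_0$, that is continuous and piecewise $C^1$ in total variation norm. Its *energy* is $\int_0^1\|\dot G_t\|_{G_t}^2\,dt$. Define
$$\Lambda(K)=\sup\Big\{\int|\theta|\,dG_1:\ (G_t)\text{ is a path of energy at most }K\Big\}.$$

**Theorem 1.5 (Exact Sample Complexity).**
$$m^*(n,\varepsilon,\rho)=(1+o(1))\,\frac{n}{4\varepsilon^2}\,\Lambda\Big(\frac4{\pi n\rho^2}\Big)^2 .$$
In particular, $m^*=(1+o(1))\widehat m$ if $\rho\sqrt n\to0$ or $\rho\sqrt n\to\infty$. In all cases $m^*\ge(\frac e{e+1}-o(1))\widehat m$.

The lower bound makes no symmetry assumption, and it holds even if the tester's error probability is only required to be $o(1)$. Appendix C.2 shows that $\widehat m$ is strictly suboptimal when $\rho\sqrt n$ is a small positive constant.

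**Remark 1.6.** Theorem 1.3 also yields the upper bound of [9], without logarithms, for all $n$ and all $\varepsilon,\rho\in(0,1/2)$. Shrink $\varepsilon$ and $\rho$ by constant factors, and split each domain element into constantly many equally likely copies using private coins (Lemma 2.2).

### 1.3 Limitations, Discussion, and Future Work

We do not determine the constant for fixed $\varepsilon$ or fixed $n$, and we give no rate for the $o(1)$ terms. We have no closed form for $\Lambda$. The optimal tester for $\rho=\Theta(n^{-1/2})$ comes from a minimax theorem and is not explicit. In that window the explicit tester is within a factor $1+1/e+o(1)$ of optimal. Exact constants for replicable closeness testing are a natural next question.

### 1.4 Technical Overview

**The constant $2/\sqrt\pi$.** Like [7, 9], we compare a statistic with a random threshold. Suppose the statistic is Gaussian and the threshold is uniform over a range of $L\gg1$ standard deviations. Then two runs disagree with probability about $\mathbb E|Z-Z'|/L=2/(\sqrt\pi L)$. The task is therefore to maximize the number of standard deviations between the hypotheses, each measured locally along the way.

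**An exponential statistic.** Quadratic statistics are efficient near $U_n$, but heavy elements make them unstable [9]. Gupta and Price [5] dealt with heavy tails by giving a quadratic loss linear tails. We follow that principle, using an unbiased estimator of the LINEX loss $e^{-u}-1+u$ [12]. At the right scale its variance is bounded sharply by an affine function of its mean, for every $\mathbf p$. We draw the threshold uniformly on the corresponding variance-stabilized scale.

**A random statistic.** In the critical window, the seed selects the statistic as well as the threshold. Definition 1.4 is modeled on the Benamou–Brenier formula for optimal transport [2], whose dual is a Hamilton–Jacobi inequality (see [13]). The analogous inequality here is $\partial_t\bar f_t+\frac12v_{f_t}\le0$. It forces the mean of the statistic to cross the threshold quickly as the seed $t$ varies, whatever the input.

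**Sample complexity lower bound.** As in [7, 9], we move from the uniform distribution to far ones and follow the rejection probability $a$ of a fixed seed. As in [3], the instances are drawn from product priors. To avoid losing constants, we track a potential $\mathbb E\,\psi(a)$ that must rise by almost $2/\sqrt\pi$. An approximate chain rule bounds its derivative by about $\rho\sqrt n\,\|\dot G_t\|_{G_t}$.

## 2 Preliminaries

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. In Sections 3 and 4, $\eta\in(0,1)$ is a fixed slack parameter, sent to zero at the end. By passing to subsequences, we may assume
$$\frac4{\pi n\rho^2}\to K_*\in[0,\infty].$$
A statement proved for every sequence of inputs holds uniformly over inputs.

**Lemma 2.1 (Properties of $\Lambda$).** The function $\Lambda$ is continuous and nondecreasing on $(0,\infty)$. Its supremum may be restricted to paths of measures symmetric about $0$. Moreover,
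$$\max\Big\{K,\ \sqrt{2K},\ \tfrac e{e+1}(K+\sqrt{2K})\Big\}\le\Lambda(K)^2\le K+\sqrt{2K}.$$

The proof is in Appendix C.1. At $K=4/(\pi n\rho^2)$ we have $\widehat m=\frac n{4\varepsilon^2}(K+\sqrt{2K})$. So the last two claims of Theorem 1.5 follow from the first.

**Poisson sampling.** With $\mathrm{Poi}(m)$ samples, the counts $X_i\sim\mathrm{Poi}(\nu_i)$, where $\nu_i=m\mathbf p_i$, are independent. Put
$$\lambda=\frac mn,\qquad\theta_i=\frac{\nu_i-\lambda}{\sqrt\lambda},\qquad Y_i=\frac{X_i-\lambda}{\sqrt\lambda}.$$
Then $\frac1n\sum_i|\theta_i|=2\sqrt\lambda\,d_{TV}(\mathbf p,U_n)$. We write $P_\theta=\mathrm{Poi}(\lambda+\sqrt\lambda\,\theta)$, and use $\mathbb E_\theta$ and $\operatorname{Var}_\theta$ accordingly.

Our testers draw the sample size independently in the two runs. The canonical-threshold argument of [1] removes such private coins.

**Lemma 2.2 (Removing Private Coins).** Suppose $m\rho\to\infty$. Consider a tester that uses a shared seed, private coins, and a privately drawn number $N\sim\mathrm{Poi}(m)$ of samples. If its error and disagreement probabilities are at most $(1-\Omega(1))\rho$, then $m^*\le(1+o(1))m$.

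*Proof.* By Chebyshev's inequality, capping $N$ at a suitable $m'=(1+o(1))m$ changes these probabilities by $o(\rho)$. For $T\in[n]^{m'}$, let $F(T)$ be the rejection probability given $T$. The new tester rejects if $F(T)$ exceeds a shared uniform number in $[0,1]$. Its error probabilities are unchanged. Given $T$ and $T'$, it disagrees with probability $|F(T)-F(T')|$, which is at most the old conditional disagreement probability. ∎

Call a sequence of random variables *near-Gaussian* if they have mean $0$ and variance at most $1+o(1)$, and every subsequential weak limit is a centered Gaussian, possibly degenerate. By Lyapunov's theorem, a sum of independent centered variables is near-Gaussian if its variance is at most $1+o(1)$ and their fourth moments sum to $o(1)$. Adding a centered variable of variance $o(1)$ preserves the property.

**Lemma 2.3 (Crossing Lemma).** Let the seed $s$ be uniform on an interval $J$ of length $L$, and let the tester reject if $T_s>0$. Suppose there are numbers $s_0$ and $\sigma_s>0$, and a constant $c>0$, such that:

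1. For all $s\in J$, we have $\operatorname{Var}T_s\le2\sigma_s^2$ and $|\mathbb ET_s|\ge c\,\sigma_s|s-s_0|$.
2. For each fixed $z\neq0$, whenever $s=s_0+z\in J$, the variable $(T_s-\mathbb ET_s)/\sigma_s$ is near-Gaussian and $|\mathbb ET_s|\ge(1-o(1))\sigma_s|z|$.

Then two runs disagree with probability at most $(2/\sqrt\pi+o(1))/L$.

*Proof.* Let $D(z)$ be the disagreement probability given the seed $s_0+z$, and set $D(z)=0$ if $s_0+z\notin J$. By condition 1 and Chebyshev's inequality, $D(z)\le\min\{1,4/(cz)^2\}$. By condition 2, $\limsup D(z)\le2\Phi(z)\Phi(-z)$. The reverse Fatou lemma gives
$$\limsup\int D(z)\,dz\le\int2\Phi(z)\Phi(-z)\,dz=\mathbb E|Z-Z'|=\frac2{\sqrt\pi}.\qquad∎$$

## 3 Replicable Uniformity Testing Algorithms

**Algorithm Overview.** Algorithm 1 proves Theorem 1.3. By Lemma 2.1, it also gives the upper bound of Theorem 1.5 when $K_*\in\{0,\infty\}$. Algorithm 2 handles $0<K_*<\infty$. Lemma 2.2 converts both into testers with a fixed sample size.

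### 3.1 The Explicit Tester

Let $L_0=2/(\sqrt\pi\rho)$.

> **Algorithm 1.**
> 1. Set $m=(1+\eta)^7\widehat m$, $\ \beta=\dfrac3{2(\lambda+1/\varepsilon)}$, $\ b=\beta^2\lambda$ and $L=(1+\eta)L_0$.
> 2. Draw the shared seed $s$ uniformly from $[\eta L,(1+\eta)L]$. Set $\tau(s)=sb\sqrt{n/2}+\frac34\beta s^2$.
> 3. Draw $\mathrm{Poi}(m)$ samples and compute $S=\sum_i\big(e^{\beta\lambda}(1-\beta)^{X_i}-1+\beta(X_i-\lambda)\big)$.
> 4. Reject if $S>\tau(s)$, and accept otherwise.

Write $\ell(u)=e^{-u}-1+u$ and $u_i=\beta(\nu_i-\lambda)$. The following lemma is proved in Appendix A.1.

**Lemma 3.1 (Fluctuations of the Statistic).** For every $\mathbf p$, we have $\mu:=\mathbb ES=\sum_i\ell(u_i)$. With $V=nb^2/2+3\beta\mu$, the variable $(S-\mu)/\sqrt V$ is near-Gaussian along every sequence of inputs.

*Proof of Theorem 1.3.* Define $s_0\ge0$ by $\tau(s_0)=\mu$. Since $\tau'(s)^2=nb^2/2+3\beta\tau(s)$, we have $\tau'(s_0)=\sqrt V$. Since $\tau$ is quadratic,
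$$\frac{\tau(s)-\mu}{\sqrt V}=(s-s_0)\,\frac{\tau'(s)+\tau'(s_0)}{2\tau'(s_0)}.\tag{1}$$

We begin with replicability. The last fraction in (1) is at least $1/2$. If $s=s_0+z\ge\eta L$ with $z$ fixed, then $s_0\to\infty$, and the fraction differs from $1$ by at most $|z|/s_0=o(1)$. So Lemma 2.3 applies with $T_s=S-\tau(s)$ and $\sigma_s=\sqrt V$. It bounds the disagreement probability by $(1+o(1))\rho/(1+\eta)$.

Next we prove correctness. If $\mathbf p=U_n$, then $s_0=0$. Suppose instead that $\mathbf p$ is $\varepsilon$-far. We have $\ell(u)\ge\ell(|u|)$. On $[0,\infty)$, the function $\ell$ is convex and increasing, and $\ell(x)\ge\frac{x^2}2(1-\frac x3)$. Since $\beta\lambda\le3/2$, Jensen's inequality gives
$$\mu\ge n\,\ell(2\varepsilon\beta\lambda)\ge(1-\varepsilon)\,2\varepsilon^2mb .$$
Now $2\varepsilon^2\widehat m=L_0\sqrt{n/2}+L_0^2/2$, and in particular $\lambda\ge L_0\sqrt{n/2}/(2\varepsilon^2n)$. Hence
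$$\frac{\tau(L_0)}b=L_0\sqrt{n/2}+\frac{L_0^2}2+\frac{L_0^2}{2\varepsilon\lambda}\le(1+2\varepsilon)\,2\varepsilon^2\widehat m .$$
For small $\varepsilon$ it follows that $\mu\ge(1+\eta)^6\tau(L_0)\ge\tau((1+2\eta)L)$, so $s_0\ge(1+2\eta)L$.

Under either hypothesis, every seed is on the correct side of $s_0$ and at distance at least $\eta L$ from it. By (1) and Chebyshev's inequality, the error probability is $O(\rho^2)$. Lemma 2.2 now gives the sample bound.

Finally, the function $F$ in Lemma 2.2 is a Poisson-weighted average of $\Pr_s[\tau(s)<S]$ over prefixes of the sample. Each new sample changes one summand of $S$, so $F$ is computed with $O(m)$ operations. ∎

### 3.2 The Critical Window

The following duality statement is proved in Appendix A.2.

**Lemma 3.2 (Dual Statistics).** Let $K>0$ and $\alpha>\Lambda(K)$. There are constants $B,c>0$ and functions $f_t:\mathbb R\to\mathbb R$, continuously differentiable in $t\in[0,1]$, such that every $f_t$ and $\partial_tf_t$ is $B$-Lipschitz and:

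1. $\partial_t\bar f_t(\theta)+\frac12v_{f_t}(\theta)\le-c(1+|\theta|)$ for all $t$ and $\theta$.
2. $\bar f_0(0)\le-c$.
3. $\int\bar f_1\,dG\ge K/2+c\int(1+|\theta|)\,dG$ for every finitely supported probability measure $G$ with $\int|\theta|\,dG\ge\alpha$.

Suppose $0<K_*<\infty$, and let $\alpha=(1+\eta)\Lambda(K_*)$. By continuity, $\alpha>\Lambda(K)$ for some $K>K_*$. Fix the corresponding family $f_t$.

> **Algorithm 2.**
> 1. Set $m=n\alpha^2/(4\varepsilon^2)$.
> 2. Draw the shared seed $t$ uniformly from $[0,1]$, and draw $\mathrm{Poi}(m)$ samples.
> 3. Reject if $T_t=n^{-1/2}\sum_i\big(f_t(Y_i)-tK/2\big)$ is positive, and accept otherwise.

*Proof of the upper bound in Theorem 1.5.* Here $\lambda\to\infty$. We claim that, uniformly over $B$-Lipschitz $g$ and $\theta\ge-\sqrt\lambda$,
$$|\mathbb E_\theta g(Y)-\bar g(\theta)|+|\operatorname{Var}_\theta g(Y)-v_g(\theta)|=o(1)\,(1+|\theta|).\tag{2}$$
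Fix $M$. For $|\theta|\le M$, the variable $Y-\theta$ converges to $Z$ in quadratic Wasserstein distance, uniformly in $\theta$. For $|\theta|>M$, we use $\operatorname{Var}_\theta Y=1+\theta/\sqrt\lambda$ to bound the left side by $O(1/M+1/\sqrt\lambda)(1+|\theta|)$. Letting $M\to\infty$ proves (2).

Let $u(t)=\mathbb ET_t/\sqrt n$ and $\varsigma(t)^2=\operatorname{Var}T_t$. Put $\sigma(t)=\max\{\varsigma(t),\sqrt K/2\}$. Since $\sum_i\operatorname{Var}Y_i=n$, the function $\varsigma$ is at most $B$ and is $B$-Lipschitz. By (2) and property 1, eventually every input satisfies
$$u'(t)\le-\tfrac12\big(\varsigma(t)^2+K\big)\le-\sqrt K\,\sigma(t).\tag{3}$$

If $\mathbf p=U_n$, then (2) and property 2 give $u(t)\le u(0)\le-c/2$. If $\mathbf p$ is $\varepsilon$-far, then $\frac1n\sum|\theta_i|\ge\alpha$, so (2) and property 3 give $u(t)\ge u(1)\ge c/2$. In both cases the error probability is $O(1/n)=o(\rho)$. This also proves replicability on far inputs.

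Now let $d_{TV}(\mathbf p,U_n)<\varepsilon$. The central fourth moments of the summands of $T_t$ add up to at most
$$\frac{16B^4}{n^2}\sum_i\frac{3\nu_i^2+\nu_i}{\lambda^2}\le16B^4\Big(3\max_i\mathbf p_i+\frac1m\Big)=o(1).$$
Thus $(T_t-\mathbb ET_t)/\sigma(t)$ is near-Gaussian. Let $t_0$ minimize $|u|$ on $[0,1]$. Since $u$ is continuous and decreasing, (3) gives
$$|\mathbb ET_t|\ge\sqrt n\,|u(t)-u(t_0)|\ge\sqrt{nK}\,\Big|\int_{t_0}^t\sigma\Big|.$$
The function $\sigma$ is Lipschitz, bounded, and bounded away from zero. So Lemma 2.3 applies to the rescaled seed $s=t\sqrt{nK}$. The disagreement probability is at most
$$\frac{2+o(1)}{\sqrt{\pi nK}}=\big(\sqrt{K_*/K}+o(1)\big)\rho .$$
Lemma 2.2 completes the proof. ∎

## 4 Lower Bound for Replicable Uniformity Testing

In each regime we choose a rate $m$ with $m\rho\to\infty$, which approaches the claimed bound as $\eta\to0$. We suppose that a $\rho$-replicable tester $\mathcal A$ with error $o(1)$ uses $m_0\le(1-\eta)m$ samples along a subsequence, and derive a contradiction.

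Let $\Theta$ be an interval containing $0$ with $\sup_\Theta|\theta|=o(\sqrt\lambda)$. For $\boldsymbol\theta\in\Theta^n$, draw independent counts $X_i\sim P_{\theta_i}$. Arranged in random order, they form a Poisson number of samples from the distribution $\mathbf p_{\boldsymbol\theta}(i)\propto\sqrt\lambda+\theta_i$. If $\theta_{\rm av}$ is the average of the $\theta_i$, then
$$d_{TV}(\mathbf p_{\boldsymbol\theta},U_n)=\frac{\frac1n\sum_i|\theta_i-\theta_{\rm av}|}{2(\sqrt\lambda+\theta_{\rm av})}.\tag{4}$$

Let $A_r(X)\in[0,1]$ be the probability, over the ordering, that $\mathcal A(\cdot\,;r)$ rejects the first $m_0$ samples. Set $A_r(X)=0$ if there are fewer samples, an event of probability $O(1/m)=o(\rho)$. Write $a=a_r(\boldsymbol\theta)=\mathbb E_{\boldsymbol\theta}A_r(X)$. Replicability gives, uniformly in $\boldsymbol\theta$,
$$\mathbb E_r[2a(1-a)]\le(1+o(1))\rho.\tag{5}$$

Let $I=\varphi\circ\Phi^{-1}$. Fix a smooth function $\psi$ on $[0,1]$ with $\psi(0)=0$, whose derivative is compactly supported in $(0,1)$ and satisfies
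$$0\le\psi'(x)\le\frac{2x(1-x)}{I(x)}.$$
The substitution $x=\Phi(z)$ shows that the right side integrates to $2/\sqrt\pi$. So $\psi(1)$ can be taken arbitrarily close to $2/\sqrt\pi$.

**Lemma 4.1 (Potential Bound).** If $W$ is near-Gaussian and $A\in[0,1]$ has mean $a$, then $\psi'(a)\,\mathbb E[AW]\le(1+o(1))\,2a(1-a)$.

*Proof.* We may assume that $a$ lies in the support of $\psi'$, so that $z=\Phi^{-1}(1-a)$ is bounded. Then
$$\mathbb E[AW]\le\mathbb E(W-z)_++za\le\mathbb E(Z-z)_++za+o(1)=I(a)+o(1).$$
The second step uses uniform integrability, together with the fact that every weak limit of $W$ is a centered Gaussian of variance at most $1$. Finally, $I$ is bounded away from zero on the support of $\psi'$. ∎

Given a path $(G_t)$ on $\Theta$, define
$$\Psi(t)=\mathbb E_r\,\mathbb E_{\boldsymbol\theta\sim G_t^{\otimes n}}\,\psi(a_r(\boldsymbol\theta)).$$
Suppose that $\mathbf p_{\boldsymbol\theta}$ is $\varepsilon$-far with probability $1-o(1)$ at $t=1$. Since $\psi$ is Lipschitz, correctness gives
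$$\int_0^1\Psi'(t)\,dt=\psi(1)-o(1).\tag{6}$$

To bound $\Psi'(t)$, let
$$D_u=\frac{dP_u}{dP_0},\qquad D_G=\int D_u\,dG(u),\qquad\chi=\sup_{u,w\in\Theta}\chi^2(P_u\|P_w).$$
Recall that $\chi^2(\mathrm{Poi}(\nu)\|\mathrm{Poi}(\nu'))=e^{(\nu-\nu')^2/\nu'}-1$. For a function $h$ of one count, define the *residual* $\varrho$ and its size $\zeta$ by
$$\varrho=\int D_u\,d\dot G_t(u)-\int(h-\mathbb E_uh)D_u\,dG_t(u),\qquad\zeta^2=\mathbb E_0\big[\varrho^2/D_{G_t}\big].$$

**Lemma 4.2 (Growth of the Potential).** Suppose $0<\sigma=O(1)$, $\chi=O(\sigma)$ and $\|\dot G_t\|_{TV}=O(1)$. Suppose also that
$$\int\operatorname{Var}_uh\,dG_t\le(1+o(1))\sigma^2,\qquad\sup_{u\in\Theta}\operatorname{Var}_uh=O(\sigma^2),\qquad\sup_{u\in\Theta}\mathbb E_u(h-\mathbb E_uh)^4=o(n\sigma^4).$$
Then, for a constant $C_\psi$ depending only on $\psi$,
$$\Psi'(t)\le(1+o(1))\,\rho\sqrt n\,\big(\sigma+C_\psi\sqrt{1+\chi}\,\zeta\big)+o(1).$$
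The conclusion is uniform in $t$ if the hypotheses are.

The next lemma supplies suitable functions $h$. Write $\Gamma_\alpha=\frac12(\delta_\alpha+\delta_{-\alpha})$. Both lemmas are proved in Appendix B.

**Lemma 4.3 (Small Residuals).**

(a) Let $\alpha\to0$ and $\alpha/\sqrt\lambda\to0$, with $n\lambda^2\to\infty$. Let $\Theta=[-\alpha,\alpha]$ and $G_t=(1-t)\delta_0+t\Gamma_\alpha$. Then some $h$ satisfies the hypotheses of Lemma 4.2 uniformly in $t$, with $\sigma=\alpha^2/\sqrt2$ and $\zeta=o(\sigma)/\sqrt{1-t}$.

(b) Let $\lambda\to\infty$, and fix a path on a fixed bounded interval $\Theta$. For each $\gamma>0$ and each fixed $t$ at which $\dot G_t$ exists, some $h$ satisfies the hypotheses with $\sigma=\|\dot G_t\|_{G_t}+\gamma$ and $\zeta\le\gamma+o(1)$. Also, $h=0$ satisfies them uniformly in $t$, with $\sigma=1$ and $\zeta=O(1)$.

*Proof of the lower bound in Theorem 1.5.* In each case we bound $\psi(1)$ by a constant that is smaller than $2/\sqrt\pi$ and independent of $\psi$. This is the desired contradiction.

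**Case $K_*=0$.** Set $m=(1-\eta)^3\sqrt n/(\sqrt{2\pi}\,\varepsilon^2\rho)$ and $\alpha=2\varepsilon\sqrt\lambda/(1-\eta)$. Then $\alpha^2=O(1/(\rho\sqrt n))\to0$, and Lemma 4.3(a) applies. By (4) and the law of large numbers, (6) holds for its path. Integrating Lemma 4.2 gives
$$\psi(1)\le\rho\sqrt n\,\frac{\alpha^2}{\sqrt2}+o(1)=(1-\eta)\frac2{\sqrt\pi}+o(1).$$

**Case $0<K_*<\infty$.** Choose $m$ so that $2\varepsilon\sqrt\lambda=(1-\eta)\Lambda(K_*)$. By Lemma 2.1, there is a fixed symmetric path of energy $K<K_*$ with $\int|\theta|\,dG_1>(1-\eta)\Lambda(K_*)$. Again (4) and the law of large numbers give (6).

By Lemmas 4.2 and 4.3(b), $\Psi'$ is uniformly bounded above. Letting $\gamma\to0$ in the same lemmas gives, for almost every $t$,
$$\limsup\Psi'(t)\le\frac{2}{\sqrt{\pi K_*}}\|\dot G_t\|_{G_t}.$$
The reverse Fatou lemma and Cauchy–Schwarz yield $\psi(1)\le\frac2{\sqrt\pi}\sqrt{K/K_*}$.

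**Case $K_*=\infty$.** Set $m=(1-\eta)^4/(\pi\varepsilon^2\rho^2)$ and $\alpha=2\varepsilon\sqrt\lambda/(1-\eta)$. Use the deterministic vector $\theta_i=(-1)^it\alpha$, and put $\Psi(t)=\mathbb E_r\psi(a)$. By (4), equation (6) still holds. Differentiating the likelihood gives
$$\frac{da}{dt}=\mathbb E_{\boldsymbol\theta}[A_rH],\qquad H=\alpha\sqrt\lambda\sum_i(-1)^i\frac{X_i-\nu_i}{\nu_i},$$
where $\nu_i=\lambda+\sqrt\lambda\,\theta_i=(1+o(1))\lambda\to\infty$. By Lyapunov's theorem, $H/(\alpha\sqrt n)$ is near-Gaussian. Lemma 4.1 and (5) give
$$\psi(1)\le\rho\,\alpha\sqrt n+o(1)=(1-\eta)\frac2{\sqrt\pi}+o(1).\qquad∎$$

## References

[1] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Narayanan, S. Silwal. On the structure of replicable hypothesis testers. arXiv:2507.02842, 2025.

[2] J.-D. Benamou, Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numerische Mathematik*, 2000.

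[3] I. Diakonikolas, J. Gao, D. M. Kane, S. Liu, C. Ye. Replicable distribution testing. arXiv:2507.02814, 2025.

[4] I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Sample-optimal identity testing with high probability. ICALP 2018.

[5] S. Gupta, E. Price. Sharp constants in uniformity testing via the Huber statistic. COLT 2022.

[6] D. Huang, S. Meyn. Generalized error exponents for small sample universal hypothesis testing. *IEEE Transactions on Information Theory*, 2013.

[7] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.

[8] A. Kipnis. The minimax risk in testing uniformity over large alphabets under missing-ball alternatives. arXiv:2305.18111, 2023.

[9] S. Liu, C. Ye. Replicable uniformity testing. NeurIPS 2024.

[10] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

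[11] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

[12] H. R. Varian. A Bayesian approach to real estate assessment. In *Studies in Bayesian Econometrics and Statistics*, 1975.

[13] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

## A Omitted Proofs for the Upper Bounds

### A.1 Proof of Lemma 3.1

Here $C$ denotes absolute constants. Note that $\beta\le3\varepsilon/2\to0$, that $b\le3\beta/2$, and that $u_i\ge-3/2$. Put $b_i=\beta^2\nu_i=b+\beta u_i$ and
$$Q_i=e^{\beta\nu_i}(1-\beta)^{X_i}-1+\beta(X_i-\nu_i).$$
The identity $\mathbb Ez^{X_i}=e^{\nu_i(z-1)}$ gives
$$\mathbb EQ_i=0,\qquad\mathbb E[Q_i(X_i-\nu_i)]=0,\qquad\mathbb EQ_i^2=e^{b_i}-1-b_i.$$
The $i$-th summand of $S$ equals $\ell(u_i)+H_i+R_i$, where
$$H_i=\beta(1-e^{-u_i})(X_i-\nu_i),\qquad R_i=e^{-u_i}Q_i$$
are centered and uncorrelated. This gives the formula for $\mu$.

**Variance.** For all real $u$,
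$$(\tfrac32+u)(1-e^{-u})^2\le3\ell(u).$$
Indeed, the right side minus the left vanishes at $0$. Its derivative is $2(1-e^{-u})(1-(1+u)e^{-u})$, which has the sign of $u$. Since $b_i\le\beta(\frac32+u_i)$, we obtain
$$\operatorname{Var}H_i=b_i(1-e^{-u_i})^2\le3\beta\ell(u_i).$$

For $u\ge-3/2$ and $\gamma\in[\frac12,1]$, we have
$$|e^{-\gamma u}-1|+|u|e^{-\gamma u}\le C\min\{1,|u|\}\le C\sqrt{\ell(u)}.$$
Hence, for all such $\gamma$,
$$b_ie^{-\gamma u_i}\le y_i:=b+C\beta\sqrt{\ell(u_i)}.\tag{7}$$
Taking $\gamma=1-\beta/2$ gives $\operatorname{Var}R_i\le\frac12b_i^2e^{b_i-2u_i}\le\frac12e^by_i^2$. Moreover,
$$\sum_iy_i^2\le(1+\sqrt\beta)nb^2+C\beta^{3/2}\mu,\qquad\max_iy_i^2\le Cd^2V,\qquad\text{where }d=\sqrt{1/n+\beta}\to0.$$
Summing the variances gives $\operatorname{Var}S\le(1+o(1))V$.

**Fourth moments.** Fix $i$, and write $X=X_i$ and $\nu=\nu_i$. Let $W(s)=e^{s\nu}(1-s)^X$. By Taylor's formula,
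$$Q_i=\int_0^\beta(\beta-s)\frac{W(s)}{(1-s)^2}\big[(X-\nu(1-s))^2-X\big]\,ds .$$
Put $\nu'=\nu(1-s)^4$, and let $X'\sim\mathrm{Poi}(\nu')$. For $g\ge0$ we have $\mathbb E[W(s)^4g(X)]\le e^{6s^2\nu}\,\mathbb Eg(X')$.

The fourth moment of $(X'-\nu')^2-X'$ is a polynomial in $\nu'$ of degree at most $4$. Treating $X'=0$, $X'=1$ and $X'\ge2$ separately shows that it is $O(\nu'^2)$ near zero. Thus
$$\|(X'-\nu')^2-X'\|_4\le C(\nu'+\sqrt{\nu'}).\tag{8}$$
Also $0\le\nu(1-s)-\nu'\le3\beta\nu$ and $\|X'-\nu'\|_4\le C(1+\sqrt\nu)$. So the bracket, evaluated at $X'$, has $L^4$ norm at most $C(\nu+\sqrt\nu)(1+b_i)$. Minkowski's inequality gives
$$\|Q_i\|_4\le C(b_i+\beta\sqrt{b_i})\,e^{3b_i}.$$
By (7) with $\gamma=1-3\beta$,
$$\sum_i\mathbb ER_i^4\le C\sum_i(y_i^4+\beta^4y_i^2)\le C(d^2+\beta^4/V)V^2=o(V^2),$$
because $\beta^4/V\le2n/m^2\to0$.

**Gaussian limits.** Call $i$ *heavy* if $\operatorname{Var}H_i>dV$. There are at most $1/d$ heavy indices. Their terms $R_i$ have total variance at most $CdV=o(V)$, and we discard them. By infinite divisibility, we split each heavy $H_i$ into $\lceil1/d\rceil$ i.i.d. pieces.

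Now each piece, and each remaining $H_i$, has the form $\kappa(N-\mathbb EN)$ with $N$ Poisson. Its variance $v$ is at most $dV$, and $\kappa^2\le C\beta^2\ell(u_i)\le C\beta V$. Its fourth moment is $3v^2+\kappa^2v$, so these fourth moments sum to at most $C(d+\beta)V^2=o(V^2)$. Lyapunov's theorem, applied to the pieces together with the non-heavy terms $H_i+R_i$, finishes the proof. ∎

### A.2 Proof of Lemma 3.2

By continuity, choose $K<K_1<K_0$ and $\alpha_0$ with $\Lambda(K_0)<\alpha_0<\alpha$. Let $M\ge2\alpha_0+2$, to be chosen last. Call a probability measure $G$ on $[-M,M]$ *admissible* if $\int|\theta|\,dG\ge\alpha_0$. In this proof $\eta$ is a local parameter, and $k$ denotes a smooth probability density supported on $[-\eta,\eta]$.

**Step 1: duality on $[-M,M]$.** Consider a measurable family $(G_t)_{t\in[0,1]}$ of probability measures on $[-M,M]$, and an admissible $G^*$. For a bounded smooth function $h_t(y)$ with bounded derivatives, set
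$$\mathcal L(h;G,G^*)=\int\bar h_1\,dG^*-\bar h_0(0)-\int_0^1\!\!\int\big(\partial_t\bar h_t+\tfrac12v_{h_t}\big)\,dG_t\,dt .$$
We claim that $\sup_h\mathcal L\ge K_0/2$.

Extend $G_t$ by $\delta_0$ for $t<0$ and by $G^*$ for $t>1$. Put $\tilde G_t=\int k(t-s)G_s\,ds$. This family is smooth in total variation, and it moves from $\delta_0$ to $G^*$ during $[-\eta,1+\eta]$. Let $g_t(y)$ be a test function as above with compact support in $t$, and let $h_s=\int k(t-s)g_t\,dt$. Integration by parts and convexity of the variance give
$$\int_{\mathbb R}\Big(\int\bar g_t\,d\dot{\tilde G}_t-\tfrac12\int v_{g_t}\,d\tilde G_t\Big)dt\le-\int_{\mathbb R}\!\int\big(\partial_s\bar h_s+\tfrac12v_{h_s}\big)\,dG_s\,ds\le\mathcal L(h;G,G^*).$$

The supremum of the left side over $g$ is $\frac12\int\|\dot{\tilde G}_t\|^2_{\tilde G_t}dt$. To see this, note that the integrand is concave in $g_t$, and is continuous in $t$ for a fixed function of $y$. So its pointwise supremum is lower semicontinuous. Any continuous strict minorant of that supremum is exceeded locally by a single function, and these functions can be glued by a partition of unity in $t$.

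After rescaling time to $[0,1]$, the family $\tilde G$ is therefore a path of energy at most $2(1+2\eta)\sup_h\mathcal L$. This energy exceeds $K_0$, because $\alpha_0>\Lambda(K_0)$. Letting $\eta\to0$ proves the claim.

The pairs $(G_t\,dt,\,G^*)$ form a weakly compact convex set, on which $\mathcal L$ is affine and continuous. In $h$, it is concave and continuous for the $C^1$ norm. Under these conditions Sion's theorem [11] gives $\sup\min\mathcal L=\min\sup\mathcal L$. So some $h$ has $\min\mathcal L\ge K_1/2$. Subtract from $h_t$ the number
$$\bar h_0(0)+\int_0^t\max_{|\theta|\le M}\big(\partial_s\bar h_s+\tfrac12v_{h_s}\big)(\theta)\,ds .$$
The resulting family satisfies
$$\partial_t\bar h_t+\tfrac12v_{h_t}\le0\ \text{ on }[-M,M],\qquad\bar h_0(0)=0,\qquad\int\bar h_1\,dG\ge K_1/2\ \text{ for admissible }G.\tag{9}$$

**Step 2: bounds independent of $M$.** Fix $\eta>0$ with $(1-6\eta)K_1/2-\eta\ge K/2$. From now on, $C$ depends on $\eta$, $k$ and $\alpha_0$, but not on $M$.

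Since $\partial_\theta\bar h_t=\operatorname{Cov}(h_t(\theta+Z),Z)$, we have $(\partial_\theta\bar h_t)^2\le v_{h_t}$. By (9), along a line of velocity $x$ in the $(t,\theta)$-plane, $\bar h$ grows at rate at most $x^2/2$. Hence $\bar h_t(\theta)\le\theta^2/(2t)$ for $|\theta|\le M$.

Applying (9) to the admissible measure $\frac12(\delta_\theta+\delta_{2\alpha_0})$ gives
$$\bar h_t(\theta)\ge\bar h_1(\theta)\ge-\bar h_1(2\alpha_0)\ge-2\alpha_0^2.$$
Also $\int_\eta^{1-\eta}v_{h_t}\,dt\le2(\bar h_\eta-\bar h_{1-\eta})$. Together these bounds give
$$\int_\eta^{1-\eta}\mathbb E\,h_t(\theta+Z)^2\,dt\le C(1+|\theta|)^4\qquad(|\theta|\le M).$$

Let $\kappa=1-4\eta$ and $g_t=\kappa\int k(s)\,h_{2\eta+\kappa t+s}\,ds$ for $t\in[0,1]$. By convexity of the variance and monotonicity of $\bar h$ in time, on $[-M,M]$ we have
$$\partial_t\bar g_t+\tfrac12v_{g_t}\le0,\qquad\bar g_t(0)\le0,\qquad\bar g_1\ge\kappa\bar h_1\ge-2\alpha_0^2.\tag{10}$$
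Moving the time derivative onto $k$ and applying Cauchy–Schwarz gives, for $F\in\{g_t,\partial_tg_t\}$,
$$\mathbb E\,F(\theta+Z)^2\le C(1+|\theta|)^4\qquad(|\theta|\le M).\tag{11}$$

**Step 3: a logarithmic cutoff.** Put
$$\gamma=\frac1{\log M},\qquad\omega(y)=\min\{1+|y|,M\},\qquad\xi=1-\gamma\log\omega .$$
Then $0\le\xi\le1$, and $\xi(y)=0$ for $|y|\ge M-1$. We claim that, for $F$ as in (11) and all real $\theta$,
$$\big\|(\xi(\theta+Z)-\xi(\theta))\,F(\theta+Z)\big\|_2\le C\gamma\,\omega(\theta).\tag{12}$$
Indeed, $|\xi(\theta+z)-\xi(\theta)|\le\gamma|z|(1+|z|)/(1+|\theta|)$, and $z^2(1+|z|)^2\le C\cosh z$. Furthermore,
$$\mathbb E[e^{\pm Z}F(\theta+Z)^2]=\sqrt e\;\mathbb EF(\theta\pm1+Z)^2.$$
So (11) proves (12) for $|\theta|\le M-1$. Beyond that range $\xi(\theta)=0$, and the density of $\theta+Z$ on the support of $\xi$ decreases as $|\theta|$ grows. The bound at $\pm(M-1)$ therefore persists.

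**Step 4: the final family.** Let $w$ be the Huber loss, equal to $y^2$ for $|y|\le M$ and to $2M|y|-M^2$ otherwise. Since $(w')^2\le4w$, the Gaussian Poincaré inequality gives $v_w\le4\bar w$. Hence $w_t=w/(4(1+t))$ satisfies
$$\partial_t\bar w_t+\tfrac12v_{w_t}\le-\bar w/32.$$
Since $w(y)\ge|y|\min\{|y|,M\}$ and $\Pr[Z\ge1]>1/7$, we also have
$$\bar w(\theta)\ge\tfrac17(1+|\theta|)\,\omega(\theta).\tag{13}$$

Define
$$f_t=(1-2\eta)\,\xi g_t+\eta\,w_t-\eta .$$
Both $f_t$ and $\partial_tf_t$ are Lipschitz, uniformly in $t$. We verify the three properties with $c=\eta/448$, for $M$ large enough.

*Property 1.* The variable $f_t(\theta+Z)+\eta$ is a weighted sum of $g_t(\theta+Z)$, of $w_t(\theta+Z)$, and of an error term. The weights are $(1-2\eta)\xi(\theta)$, $\eta$ and $\eta$, which sum to at most $1$. By (12), the error term and its time derivative have $L^2$ norm at most $C\gamma\omega(\theta)$. Convexity of the variance, (10) and (13) give
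$$\partial_t\bar f_t+\tfrac12v_{f_t}\le-\frac{\eta\bar w}{32}+C\gamma\omega^2\le-\frac{\eta\bar w}{64}\le-c(1+|\theta|).$$

*Property 2.* We have $\bar f_0(0)\le C\gamma+\eta/4-\eta\le-c$.

*Property 3.* By (12) and (13),
$$\bar f_1\ge(1-2\eta)\,\xi\,\bar g_1+\eta\bar w/16-\eta.$$
Let $\int|\theta|\,dG\ge\alpha$. There are two cases.

- Suppose $\int\xi|\theta|\,dG\ge\alpha_0$. Then $\xi G+(1-\int\xi\,dG)\delta_0$ is admissible. By (9) and (10), $\int\xi\bar g_1\,dG\ge\kappa K_1/2$.
- Otherwise $\alpha-\alpha_0\le\int(1-\xi)|\theta|\,dG\le7\gamma\int\bar w\,dG$, using $1-\xi\le\gamma\omega$ and (13). For large $M$ this forces $\frac\eta{32}\int\bar w\,dG\ge K/2+2\alpha_0^2+\eta$. Meanwhile $\xi\bar g_1\ge-2\alpha_0^2$.

In both cases $\int\bar f_1\,dG\ge K/2+\frac\eta{32}\int\bar w\,dG$, and (13) finishes the proof. ∎

## B Omitted Proofs for the Lower Bound

By Cauchy–Schwarz, $|\mathbb E_u\phi-\mathbb E_w\phi|^2\le\chi\operatorname{Var}_w\phi$ for all $u,w\in\Theta$. With $P_G=\int P_u\,dG$, the law of total variance then gives
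$$\operatorname{Var}_{P_G}\phi\le(1+\chi)\int\operatorname{Var}_u\phi\,dG(u).\tag{14}$$
Both inequalities also hold for the Gaussian family $N(u,1)$, with its own value of $\chi$.

### B.1 Proof of Lemma 4.2

Write $G=G_t$ and $\Delta=\dot G_t$. An unmarked $\mathbb E$ is over $r$ and $\boldsymbol\theta\sim G^{\otimes n}$. Define
$$\phi_i(x)=\mathbb E_{\boldsymbol\theta}[A_r\mid X_i=x],\qquad a_i(u)=\mathbb E_u\phi_i,\qquad s_i^2=\operatorname{Var}_{\theta_i}\phi_i .$$
The functions $\phi_i$ and $a_i$ do not depend on $\theta_i$, and $a_i(\theta_i)=a$. The variables $\phi_i(X_i)-a$ are the projections of $A_r-a$ onto mutually orthogonal subspaces. Therefore
$$\sum_is_i^2\le a(1-a),\qquad|a_i(u)-a|\le\sqrt\chi\,s_i .\tag{15}$$
In particular, $\mathbb E\sum_is_i^2=O(\rho)$ by (5).

Differentiate the product measure and expand $\psi$ around $a$. Since $\Delta$ has total mass zero, (15) gives
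$$\Psi'(t)=\sum_i\mathbb E\int\psi(a_i(u))\,d\Delta(u)=\sum_i\mathbb E\Big[\psi'(a)\int a_i\,d\Delta\Big]+O(\chi\rho).$$
By the definition of the residual,
$$\int a_i\,d\Delta=\mathbb E_0[\phi_i\varrho]+\int\operatorname{Cov}_u(\phi_i,h)\,dG(u).$$
We bound the two contributions separately.

**The residual term.** Since $\mathbb E_0\varrho=0$, we have $|\mathbb E_0[\phi_i\varrho]|^2\le\zeta^2\operatorname{Var}_{P_G}\phi_i$. By (14), the expectation of the right side is at most $\zeta^2(1+\chi)\mathbb Es_i^2$. Also, $\psi'(a)^2$ is at most a constant times $a(1-a)$. By Cauchy–Schwarz and (5), this term contributes at most
$$\zeta\sqrt{1+\chi}\,\sqrt{n\,\mathbb E\psi'(a)^2}\,\sqrt{\mathbb E\textstyle\sum_is_i^2}\le C_\psi\sqrt{1+\chi}\,\zeta\rho\sqrt n .$$

**The covariance term.** The variables $u$ and $\theta_i$ are independent with law $G$, so we may exchange them. The $i$-th term becomes
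$$\mathbb E\int\psi'(a_i(u))\operatorname{Cov}_{\theta_i}(\phi_i,h)\,dG(u).$$
We have $|\operatorname{Cov}_{\theta_i}(\phi_i,h)|=O(\sigma s_i)$. By (15), replacing $\psi'(a_i(u))$ with $\psi'(a)$ therefore costs $O(\sqrt\chi\,\sigma\rho)$ in total. After this replacement, the sum over $i$ equals
$$\mathbb E\big[\psi'(a)\,\mathbb E_{\boldsymbol\theta}[A_rH]\big],\qquad H=\sum_i\big(h(X_i)-\mathbb E_{\theta_i}h\big).$$

By Hoeffding's inequality, $\sum_i\operatorname{Var}_{\theta_i}h\le(1+o(1))n\sigma^2$ except with probability $e^{-\Omega(\sqrt n)}$. The exceptional $\boldsymbol\theta$ contribute $O(\sqrt n)e^{-\Omega(\sqrt n)}=o(1)$. For all other $\boldsymbol\theta$, the fourth-moment hypothesis makes $H/(\sigma\sqrt n)$ near-Gaussian. By Lemma 4.1 and (5), they contribute at most $(1+o(1))\rho\sqrt n\,\sigma$.

The two error terms total $O((\chi+\sqrt\chi\,\sigma)\rho)=O(\sigma\rho)=o(\rho\sqrt n\,\sigma)$. ∎

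### B.2 Proof of Lemma 4.3

**Part (a).** Here $\chi=O(\alpha^2)$. Let $q=((X-\lambda)^2-X)/\lambda$ and $h=\alpha^2q/2$. For $\nu=\lambda+\sqrt\lambda\,u$,
$$q-u^2=\frac{(X-\nu)^2-X}{\lambda}+\frac{2u(X-\nu)}{\sqrt\lambda}.$$
Under $P_u$ the two terms are centered and uncorrelated. Hence
$$\mathbb E_uq=u^2,\qquad\operatorname{Var}_uq=2(\nu/\lambda)^2+4u^2\nu/\lambda.$$
The variance tends to $2$ uniformly for $|u|\le3\alpha$. By (8), $\mathbb E_u(q-u^2)^4=O(1+\lambda^{-2})=o(n)$. This verifies the hypotheses of Lemma 4.2.

Write the residual as
$$\varrho=\Big(D_{\Gamma_\alpha}-1-\frac{\alpha^2}2q\Big)-\frac{\alpha^2}2\int\big((q-u^2)D_u-q\big)\,dG_t(u).$$
Since $\mathbb E_0[D_uD_w]=e^{uw}$, the first bracket has squared $L^2(P_0)$ norm $\cosh\alpha^2-1-\alpha^4/2=O(\alpha^8)$.

Next, $D_u^2=e^{u^2}D_{u'}$, where $u'=2u+u^2/\sqrt\lambda$. So, uniformly for $|u|\le\alpha$,
$$\mathbb E_0\big((q-u^2)D_u-q\big)^2=e^{u^2}\mathbb E_{u'}(q-u^2)^2-2\operatorname{Var}_uq+2\to2-4+2=0 .$$
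Thus $\mathbb E_0\varrho^2=o(\alpha^4)$. The bound on $\zeta$ follows from $D_{G_t}\ge1-t$.

**Part (b).** Write $G=G_t$ and $\Delta=\dot G_t$. We first work in the Gaussian model, with $N_G=\int N(u,1)\,dG(u)$. Consider the form
$$\langle g,g'\rangle=\int\operatorname{Cov}\big(g(u+Z),g'(u+Z)\big)\,dG(u).$$
By (14), it is an inner product on $L^2(N_G)$ modulo constants, equivalent to the usual one. Smooth compactly supported functions are dense in this space.

The functional $g\mapsto\int\bar g\,d\Delta$ is bounded, by the inequality preceding (14). By Definition 1.4 its norm is $\|\Delta\|_G$. Let $g^*$ be its Riesz representative, and choose a smooth compactly supported $g_0$ within distance $\gamma$ of $g^*$. Then $\langle g_0,g_0\rangle\le\sigma^2$. The Gaussian residual $\varrho$ of $g_0$ satisfies
$$\mathbb E[g(Z)\varrho(Z)]=\langle g,g^*-g_0\rangle\le\gamma\|g\|_{L^2(N_G)}\qquad\text{for all }g .$$
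So its size is at most $\gamma$.

In the Poisson model, take $h=g_0(Y)$. This function is bounded, and $\chi=O(1)$. By (2), its means and variances converge to the Gaussian ones uniformly on $\Theta$. This verifies the hypotheses of Lemma 4.2. Uniformly for $u\in\Theta$,
$$\log D_u=uY-\frac{u^2}2+O\Big(\frac{1+|Y|}{\sqrt\lambda}\Big).$$
Hence $\varrho^2/D_G$, as a function of $Y$, converges locally uniformly to its Gaussian counterpart. It is also at most $Ce^{C|Y|}$. Under $P_0$, the variable $Y$ converges weakly to $Z$, and each of its exponential moments stays bounded. So $\zeta$ converges to the Gaussian size, and $\zeta\le\gamma+o(1)$.

For $h=0$, the bound $Ce^{C|Y|}$ holds uniformly in $t$. This gives the last assertion. ∎

## C Further Discussion and Omitted Proofs

### C.1 Proof of Lemma 2.1

**Upper bound.** Rescaling $h$ in Definition 1.4 gives
$$\Big|\int\bar h\,d\Delta\Big|\le\|\Delta\|_G\Big(\int v_h\,dG\Big)^{1/2}.\tag{16}$$
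By approximation, this extends to continuous $h$ of polynomial growth. Take $h(y)=y^2$, and let $s(t)=\int\theta^2\,dG_t$. Then $\dot s\le\|\dot G_t\|_{G_t}\sqrt{2+4s}$. On a path of energy at most $K$, this integrates to
$$\sqrt{s(1)+1/2}-\sqrt{1/2}\le\sqrt K.$$
Hence $(\int|\theta|\,dG_1)^2\le s(1)\le K+\sqrt{2K}$.

**Continuity and symmetry.** Monotonicity is immediate. The quantity $\|\Delta\|_G^2$ is a supremum of linear functions of $(G,\Delta)$, so the energy is convex in the path. Therefore $\Lambda$ is concave. Being finite, it is continuous on $(0,\infty)$. Averaging a path with its reflection preserves $\int|\theta|\,dG_1$ and does not increase the energy.

**Lower bound.** Let $\Delta=\Gamma_{x+d}-\Gamma_x$, and let $G$ be a convex combination of $\Gamma_x$ and $\Gamma_{x+d}$. Replacing $h$ by its even part preserves $\int\bar h\,d\Delta$ and does not increase $\int v_h\,dG$. For even $h$,
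$$\int\bar h\,d\Delta=\bar h(x+d)-\bar h(x),\qquad\int v_h\,dG\ge\min\{v_h(x),v_h(x+d)\}.$$
So $\|\Delta\|_G^2$ is at most the larger of the two $\chi^2$-divergences between the laws of $|x+Z|$ and $|x+d+Z|$.

As $d\to0$, both divergences equal $d^2(J(x)+o(1))$, uniformly for bounded $x$. Here $J$ is the Fisher information of the density $2\varphi(y)e^{-x^2/2}\cosh(xy)$ on $y>0$. Using $\cosh z\le e^{z^2/2}$,
$$J(x)=1-e^{-x^2/2}\,\mathbb E\frac{Z^2}{\cosh(xZ)}\le1-e^{-x^2/2}(1+x^2)^{-3/2}\le1-e^{-2x^2}.$$

Join $\Gamma_0,\Gamma_d,\Gamma_{2d},\dots,\Gamma_\alpha$ by line segments. Spend on each segment a time proportional to the above bound on $\|\Delta\|_G$. As $d\to0$, these paths have energy at most
$$\Big(\int_0^\alpha\sqrt{1-e^{-2x^2}}\,dx\Big)^2+o(1).$$
For $u\ge0$ we have $(1+u)e^{-u}\ge1-u/e$, and so
$$1-e^{-u}\le\min\Big\{1,\ u,\ \Big(1+\frac1e\Big)\frac u{1+u}\Big\}.$$
The integral is therefore at most each of
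$$\alpha,\qquad\frac{\alpha^2}{\sqrt2},\qquad\sqrt{1+1/e}\,\Big(\sqrt{\alpha^2+\tfrac12}-\sqrt{\tfrac12}\Big).$$
Solving for $\alpha$ gives the three lower bounds. ∎

### C.2 The Two-Term Formula Is Not Exact in the Critical Window

Take $h(y)=|y|$. Its smoothing has derivative $\bar h'=2\Phi-1$, which is concave on $[0,\infty)$ and vanishes at $0$. So $s\mapsto\bar h(\sqrt s)$ is concave, and Jensen's inequality gives
$$\bar h(\theta)\ge\mathbb E|Z+\theta Z'|=\sqrt{2(1+\theta^2)/\pi}.$$
Let $c=\sqrt{\pi/2-1}$ and $x_0=c\bar h(0)=\sqrt{1-2/\pi}$. Since also $\bar h(\theta)\ge|\theta|$,
$$v_h=1+\theta^2-\bar h^2\le\min\{1,(c\bar h)^2\}\le F(c\bar h),\qquad\text{where }F(x)=\min\{1,(1+x_0)x-x_0\}.$$

The function $F$ is concave. By (16) and Jensen's inequality, $x(t)=c\int\bar h\,dG_t$ satisfies $\dot x\le c\,\|\dot G_t\|_{G_t}\sqrt{F(x)}$. We have $\int_{x_0}^1F^{-1/2}=2(1-x_0)/(1+x_0)$. Integrating the differential inequality gives, for $K\ge1$,
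$$\Lambda(K)\le\sqrt K+\frac1c\Big(1-\frac{2(1-x_0)}{1+x_0}\Big)<\sqrt K+0.67 .$$

On the other hand, $\sqrt{K+\sqrt{2K}}-\sqrt K\to1/\sqrt2>0.70$ as $K\to\infty$. So $\Lambda(K)^2<K+\sqrt{2K}$ for all large $K$. By Theorem 1.5, whenever $\rho\sqrt n$ tends to a sufficiently small positive constant, the ratio $m^*/\widehat m$ tends to a limit strictly below $1$.
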